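\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\<{\langle}
\def\>{\rangle}
\def\He{{\rm He}}
\def\eps{\epsilon}
\def\cV{{\mathcal V}}
\def\cF{{\mathcal F}}
\def\normal{{\sf N}}

\title{Learning Deep Random Neural Networks of Any Polynomial Width\\ by Tensor Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider data generated by a ReLU network with $L$ hidden layers, independent Gaussian weights, and Gaussian feature vectors in $\R^d$. We prove that, for every fixed $L$ and for arbitrary widths polynomially related to $d$, the network can be learned to error $\eps$ in time polynomial in $d/\eps$, for all $\eps\ge\exp(-d^c)$. The layers may expand or contract by any polynomial factor, and the labels may be noisy. The best earlier guarantee for this model takes time $d^{{\rm poly}(1/\eps)}$. We also obtain polynomial time, at every inverse-polynomial accuracy, for $\tanh$ and a general class of odd activations.

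The algorithm takes the network apart starting from the output. It finds one direction for each neuron of the last hidden layer by decomposing a tensor in which that neuron is polynomially weaker than the rest. It then multiplies the labels by a function of the projection of the input on this direction. The new labels behave as if they were produced by the pre-activation of that single neuron, which is a network with one layer fewer.
\end{abstract}

\section{Introduction and Main Results}\label{sec:intro}

Suppose that we observe independent copies of a pair $(x,y)$, where $x\sim\normal(0,I_d)$ and $\E\{y\,|\,x\}=f(x)$ is computed by a network with $L$ hidden layers of widths $r_1,\dots,r_L$:
\begin{equation}\label{eq:model}
h_0(x)=\frac{x}{\sqrt d},\qquad z_{\ell,i}=\<u_{\ell,i},h_{\ell-1}\>,\qquad
h_\ell=\frac{1}{\sqrt{r_\ell}}\big(\sigma(z_{\ell,i})\big)_{i\le r_\ell},\qquad f=\<u_{L+1},h_L\>.
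\end{equation}
All weight vectors have independent $\normal(0,1)$ entries, and $\E\sigma(G)^2=1$ for $G\sim\normal(0,1)$. For $\sigma(t)=\sqrt2\max(t,0)$, this is the usual random initialization of a ReLU network. We fix a constant $\Gamma\ge1$ and assume only that
\begin{equation}\label{eq:widths}
d^{1/\Gamma}\le r_\ell\le d^{\Gamma}\quad\text{for all }\ell\le L,\qquad {\rm Var}\{y\,|\,x\}\le d^\Gamma .
\end{equation}

Mondelli and Montanari \cite{MM} studied whether natural data of this kind, as opposed to data built by an adversary, can be hard to learn. For one hidden layer and a cubic activation, they tied the question to tensor decomposition and obtained a conditional barrier at width $d^{3/2}$. For deep networks, the question of whether random weights make learning tractable was raised by Daniely, Srebro and Vardi \cite{DSV1}. The same authors gave an algorithm with running time $d^{{\rm poly}(1/\eps)}$ \cite{DSV2}. This is exponential in a power of $d$ at the accuracy $\eps=d^{-\Theta(1)}$ at which individual neurons become visible.

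Our main result is that, for Gaussian features, neither fixed depth nor polynomial width is an obstacle.

\begin{theorem}[ReLU Networks]\label{th:main}
Fix $L$ and $\Gamma$, and let $\sigma(t)=\sqrt2\max(t,0)$. There are constants $K,c>0$ and an algorithm with the following property. Under \eqref{eq:model} and \eqref{eq:widths}, given $\eps\in[\exp(-d^c),1]$, it uses at most $(d/\eps)^K$ samples and operations, and returns a ReLU network $\hat f$ with $L$ hidden layers. With probability $1-O(1/d)$ over the weights, the samples and its own coins:
\begin{enumerate}
\item $\E\{|\hat f(x)-f(x)|^2\}\le\eps^2$.
\item For every $\ell\le L$ and $i\le r_\ell$, some neuron in layer $\ell$ of $\hat f$ computes, after a positive rescaling, the function $\sigma(z_{\ell,i})$ up to $L^2$ error $\eps$.
\end{enumerate}
\end{theorem}

The method does not depend on the kink of the ReLU. Call $\sigma$ \emph{non-holonomic} if, as a distribution, it solves no nontrivial linear differential equation with polynomial coefficients.

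\begin{theorem}[Odd Activations]\label{th:odd}
Let $\sigma$ be odd, Lipschitz and non-holonomic, with $\E\sigma(G)^2=1$ and $\E\{G\sigma(G)\}\neq0$. Fix $L$, $\Gamma$ and $C$, and let $\eps=d^{-C}$. Then a polynomial-time algorithm returns a network with activation $\sigma$ and $L$ hidden layers which, with probability $1-O(1/d)$, satisfies both conclusions of Theorem \ref{th:main}.
\end{theorem}

This covers the normalized $\tanh(\beta t)$ for every $\beta>0$. Indeed, $\tanh$ has infinitely many complex poles, whereas a solution of such an equation can have poles only at the zeros of the leading coefficient.

\begin{remark}
There is no conflict with \cite{MM}. A cubic activation reveals only tensors of order at most three, while the activations above reveal tensors of arbitrarily high order. For one hidden layer of ReLUs, this was known to remove the width barrier \cite{ATV}. For $L\ge2$, the tensors are no longer sums of one rank-one term per neuron. Moreover, the input to a hidden layer is not Gaussian, and may lie on a $d$-dimensional surface in dimension $d^\Gamma$. Our results show that these effects do not bring the barrier back.
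\end{remark}

\begin{remark}
The learner is improper. Its output has the same depth as the target but is polynomially wider, and we do not identify which of its neurons are the true ones. The exponent $K$ grows quickly with $L$ and $\Gamma$. The labels are used only through averages of the form $\E\{y\,Q(x)\}$.
\end{remark}

The paper is organized as follows. Section \ref{sec:prel} isolates the one property of the lower layers that we need, and attaches a direction $v\in\R^d$ to every neuron. Section \ref{sec:tensor} shows how to list candidates for $v$. Section \ref{sec:filter} shows how an approximation of $v$ converts correlations with the output into correlations with the pre-activation of the neuron. Section \ref{sec:alg} combines the two steps. All proofs are in the appendices.

\subsection{Related Work}

Tensor methods for one hidden layer were developed in \cite{JSA,Zhong}, and \cite{ATV} handles any polynomial width for smoothed weights. Positive combinations of ReLUs have recently been shown to be learnable in polynomial time with no condition on the directions \cite{DDWZ,Zheng}. For random tensors of order three, polynomial-time algorithms reach rank about $d^{3/2}$ \cite{MSS}, low-degree polynomials fail beyond it \cite{Wein}, and subexponential time goes further \cite{JMX}.

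In the worst case, learning from Gaussian features is hard under cryptographic assumptions, with two hidden layers and exact labels \cite{CGKM} or with one hidden layer and small noise \cite{LZZ}. For deep networks, hardness survives a small random perturbation of the weights \cite{DSV1}.

The closest positive result is the approximation scheme of \cite{DSV2}, which fits a low-degree polynomial. It applies to all Lipschitz activations and to every input distribution on the sphere, so it is more general than ours in these two respects. For some smooth activations its running time improves to $d^{{\rm polylog}(1/\eps)}$. A different class of deep hierarchical targets is learned in \cite{Dan}. Deep random targets of width proportional to $d$ are studied with the replica method in \cite{Barbier}.

Several of our tools have known sources. The kernel recursion of Lemma \ref{lem:reg} is that of \cite{DFS}. Our directions are averaged analogues of the `entangled weights' which \cite{FFKR} extracts from queries to the network. Theorem \ref{th:list} uses the Gaussian contraction of \cite{MSS} and a spectral truncation in the spirit of \cite{SS}. Perturbing the answers to statistical queries in order to limit what later queries depend on is a standard device in adaptive data analysis \cite{Dwork}.

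\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

The letters $K$ and $c$ denote positive constants, which may change from line to line and depend only on quantities declared to be fixed. We take $d$ large. The symbols $\E$ and $\|\cdot\|_q$ refer to $x\sim\normal(0,I_d)$, and $\E_u$ to a weight vector. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\varphi$ for the standard Gaussian density, and $T[A]$ for the contraction of a symmetric tensor $T$ with a tensor $A$ of no greater order. Running time is measured in real arithmetic. Gaussian sampling, evaluation of fixed functions of one variable and singular value decompositions are counted as polynomial operations.

Let $\He_k$ be the monic Hermite polynomials, and $\Pi_k$ the projection on the $k$-th Hermite component in $x$. The Hermite tensors $T_k(\Phi)$ of $\Phi\in L^2$ are the symmetric tensors defined by
\begin{equation}\label{eq:shift}
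\E\Phi(x+w)=\E\big\{\Phi(x)e^{\<w,x\>-|w|^2/2}\big\}=\sum_{k\ge0}\frac{T_k(\Phi)[w^{\otimes k}]}{k!}.
\end{equation}
Their entries are correlations of $\Phi$ with fixed polynomials, and $|T_k(\Phi)|^2=k!\,\|\Pi_k\Phi\|_2^2$. A pair $(x,x')$ is \emph{$t$-correlated} if $x'=tx+\sqrt{1-t^2}\,x''$, with $x''$ an independent copy of $x$. A property of $x$ or of $(x,x')$ holds \emph{typically} if it fails with probability at most $\exp(-d^c)$.

\subsection{Regular Feature Maps}

\begin{definition}[Regularity]
Fix $\kappa(t)=\sum_{j\ge 0}\kappa_jt^j$ with $\kappa_j\ge0$, $\kappa_1>0$ and $\kappa(1)=1$. A map $h:\R^d\to\R^m$, with $m\le d^K$, is \emph{regular} with kernel $\kappa$ if:
\begin{itemize}
\item[\sf (A1)] $h(0)=0$ and $h$ is $d^K$-Lipschitz;
\item[\sf (A2)] for every $t\in[0,1]$, a $t$-correlated pair typically satisfies $|\<h(x),h(x')\>-\kappa(t)|\le d^{-c}$.
\end{itemize}
\end{definition}

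\begin{lemma}\label{lem:reg}
For the activations of Theorems \ref{th:main} and \ref{th:odd}, the maps $h_0,\dots,h_L$ are regular with probability at least $1-\exp(-d^c)$. The kernels and constants depend only on $\sigma$, $L$ and $\Gamma$.
\end{lemma}

Let $h$ be regular. Put $\alpha=\sqrt{\kappa_1}$ and $\kappa_*=1-\kappa_0-\kappa_1$. Put $\bar\mu=\E h/|\E h|$ if $\kappa_0>0$, and $\bar\mu=0$ otherwise. Let $g_1$ and $g_2$ be the projections of $\Pi_1h$ and of $h-\Pi_1h$ on the orthogonal complement of $\bar\mu$. Note that $g_1$ is linear in $x$. For $u\sim\normal(0,I_m)$, we decompose the pre-activation $z=\<u,h\>$ as
\begin{equation}\label{eq:decomp}
z(x)=b+\alpha\<v,x\>+\zeta(x),\qquad b=\sqrt{\kappa_0}\,\<u,\bar\mu\>,\qquad \alpha\<v,x\>=\<u,g_1(x)\>.
\end{equation}
We call $v\in\R^d$ the \emph{direction} of the neuron. It is a centered Gaussian vector. Beyond the first layer, the remainder $\zeta$ is of order one.

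\begin{lemma}\label{lem:cov}
Let $h$ be regular. There is $\gamma=d^{-c}$ such that, for every $t\in[0,1]$, a $t$-correlated pair typically satisfies the following relations up to an additive error $\gamma$:
\begin{equation}\label{eq:cov}
\begin{aligned}
\<\bar\mu,h(x)\>&\approx\sqrt{\kappa_0},&\qquad \<g_1(x),g_1(x')\>&\approx\kappa_1t,\\
\<g_1(x),g_2(x')\>&\approx0,&\qquad \<g_2(x),g_2(x')\>&\approx\kappa(t)-\kappa_0-\kappa_1t.
\end{aligned}
\end{equation}
Moreover, for every $p\ge1$ and every deterministic symmetric tensor $T$ of order at least $p$,
\begin{equation}\label{eq:contract}
\E_u\big|T[v^{\otimes p}]\big|^2\le(p\gamma)^p\,|T|^2.
\end{equation}
\end{lemma}

Both lemmas are proved in Appendix \ref{app:reg}. In the next two sections, $\sigma$ is the normalized ReLU, $h$ is a deterministic regular map, and we study a function
\begin{equation}\label{eq:g}
g(x)=B(x)+a\,\sigma(z(x)),
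\end{equation}
where $a\in\R$ and the function $B$ do not depend on $u$. In the application, $g$ is the output or a pre-activation, $z$ is one neuron of the layer below it, and $B$ collects the other neurons of that layer.

\section{Finding a Neuron by Tensor Decomposition}\label{sec:tensor}

The first result concerns an arbitrary symmetric tensor. It makes no assumption on the rank, and the norm of $T$ may be much larger than $S$.

\begin{theorem}[List Decoding a Weak Component]\label{th:list}
Fix $p\ge1$, $k\ge3p+1$ and $\eta\in(0,1)$. There is a randomized polynomial-time algorithm which, given $S>0$ and a symmetric tensor $T$ of order $k$ over $\R^d$, outputs a list of vectors with the following property. For each unit vector $n$ with $|T[n^{\otimes p}]|\le S$, with probability at least $1-e^{-d}$, some vector in the list is within $9\eta S$ of $T[n^{\otimes(k-1)}]$.
\end{theorem}

By \eqref{eq:contract}, a constant number of contractions with $v$ suppresses $B$ by any desired polynomial factor. This allows us to apply Theorem \ref{th:list} with $S$ comparable to the contribution of a single neuron.

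\begin{theorem}[Finding the Direction]\label{th:dir}
Fix $\delta>0$ and $C\ge1$. There are a constant $k_0$ and a polynomial-time algorithm with the following property. Let $g$ be as in \eqref{eq:g}, with $\|B\|_2\le d^C$ and $d^{-C}\le|a|\le d^C$. Given $T_{k_0}(g)$ and $T_{k_0+1}(g)$ with arbitrary entrywise errors of size at most $d^{-K}$, the algorithm outputs a list of unit vectors. With probability at least $1-d^{-C}$ over $u$ and its coins, one of them is within $\delta$ of $v$.
\end{theorem}

The proofs are in Appendix \ref{app:tensor}. We point out two features.
\begin{itemize}
\item The offset $b$ can be of order $\sqrt{\log d}$. Such a neuron is on, or off, for all but a polynomially small fraction of the inputs. The theorem covers these neurons as well.
\item We know nothing about the other vectors in the list, and we will never need to discard them.
\end{itemize}

\section{Removing the Nonlinearity of a Neuron}\label{sec:filter}

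Let $n$ be a unit vector close to $v$, and shift the input by $tn$. For large positive $t$ the neuron is almost always on, so $\sigma(z)=\sqrt2z$. For large negative $t$ it is almost always off. Meanwhile, the mean of any function that does not depend on $u$ is very close to a polynomial in $t$. We can therefore extrapolate from each side back to $t=0$ and subtract. This cancels $B$ and leaves $z$. By \eqref{eq:shift}, a shift is a reweighting of the samples, so no control over the inputs is required.

For an integer $M\ge1$, put $A=16/\alpha^2$ and, for $0\le j\le M$,
\begin{equation}\label{eq:psi}
t_j=\sqrt{AM}\Big(1+\frac jM\Big),\qquad \lambda_j=\prod_{i\ne j}\frac{t_i}{t_i-t_j},\qquad
\psi(s)=\sqrt2\sum_{j=0}^M\lambda_je^{-t_j^2/2}\sinh(t_js).
\end{equation}

\begin{theorem}[From the Output to a Pre-Activation]\label{th:filter}
There are constants $\delta,c>0$ and $q\ge4$ such that, for $M\le d^c$, for $g$ as in \eqref{eq:g}, and for every function $Q$ that does not depend on $u$,
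\begin{equation}\label{eq:filter}
\E_u\sup_{|n|=1,\ |n-v|\le\delta}\Big|\E\big\{g(x)\,\psi(\<n,x\>)\,Q(x)\big\}-a\,\E\{z(x)Q(x)\}\Big|
\le d^Ke^{-M}\big(\|B\|_q+|a|\big)\|Q\|_q .
\end{equation}
An empty supremum is zero. Moreover, $\|\psi(G)\|_{q'}\le e^{KM}$ for every fixed $q'$.
\end{theorem}

The proof is in Appendix \ref{app:filter}. Two consequences shape the algorithm.
\begin{itemize}
\item A direction known to \emph{constant} accuracy yields correlations with $z$ to accuracy $\eps$, at a cost polynomial in $d/\eps$. There is no need for local optimization or for a condition number bound.
\item The hypothesis on $Q$ is essential. The algorithm must ensure that its test functions do not depend on the neuron that they test.
\end{itemize}

\section{Learning the Network}\label{sec:alg}

We single out the first five neurons of each layer. For the output, put $z_{L+1,s}=f$ and $u_{L+1,s}=u_{L+1}$ for $s\le5$. A \emph{query} $Q$ to the neuron $(\ell,s)$ asks for $\E\{z_{\ell,s}Q\}$. Let $\psi_\ell$ be the function \eqref{eq:psi} for the kernel of $h_{\ell-1}$, with $M=M_\ell$. The parameters $R$, $\eta$ and $M_\ell$ are chosen in Appendix \ref{app:main}.

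\medskip\noindent{\bf Regression.} Given a finite set $\cF$ of functions and numbers $(b_Q)_{Q\in\cF}$, the routine {\sf Fit} returns the combination $\hat g=\sum_Q\theta_QQ$ that minimizes $\|\hat g\|_2^2-2\sum_Q\theta_Qb_Q$ subject to $\sum_Q|\theta_Q|\le R$. It estimates the Gram matrix to entrywise accuracy $\eta$ from its own Gaussian samples, and solves the convex program to accuracy $\eta$. If $|b_Q-\E\{gQ\}|\le2\eta$ for all $Q$, then
\begin{equation}\label{eq:fit}
\|\hat g-g\|_2^2\le\min_{\sum|\theta_Q|\le R}\Big\|\sum_Q\theta_QQ-g\Big\|_2^2+KR^2\eta .
\end{equation}
This bound does not deteriorate when useless functions are added to $\cF$.

\medskip\noindent{\bf Downward pass.} For $\ell=L,\dots,1$ and $s\in\{1,3\}$, query the Hermite tensors of $z_{\ell+1,s}$. Apply Theorem \ref{th:dir} to obtain a list $\cV_\ell^s$ of candidate directions for layer $\ell$.

\medskip\noindent{\bf Upward pass.} Let $\cF_0^1=\cF_0^3$ be the set of coordinates of $x$. For $\ell=1,\dots,L$ and $s\in\{1,3\}$, build $\cF_\ell^s$ as follows. For every $n\in\cV_\ell^s$ and $s'\in\{1,3\}$:
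\begin{enumerate}
\item For each $Q\in\cF_{\ell-1}^{s'}$, send the query $\psi_\ell(\<n,x\>)Q(x)$ to the neuron $(\ell+1,s+1)$, and call the answer $b_Q$.
\item Run {\sf Fit} on $\cF_{\ell-1}^{s'}$ and $(b_Q)$, and add $\sigma(\hat g)$ and $\sigma(-\hat g)$ to $\cF_\ell^s$.
\end{enumerate}

\noindent{\bf Answering the queries.} As soon as $\cV_\ell^1$ is available, guess for each $s\le5$ a vector $n_{\ell,s}\in\cV_\ell^1$ and a number $\theta_{\ell,s}$ from a grid of size $(d/\eps)^K$. Put $\Psi_{L+1,s}=1$, $\theta_{L+1,s}=1$, and
\begin{equation}\label{eq:Psi}
\Psi_{\ell,s}(x)=\Psi_{\ell+1,5}(x)\,\psi_\ell(\<n_{\ell,s},x\>).
\end{equation}
A query $Q$ to $(\ell,s)$ is answered by the average of $\theta_{\ell,s}\,y\,\Psi_{\ell,s}(x)Q(x)$ over fresh samples, plus independent noise uniform on $[-\eta,\eta]$.

\medskip\noindent{\bf Output.} There are $10L$ guesses in total. Branch over all their values, with fresh randomness in each branch. Finally, run {\sf Fit} on the union of the sets $\cF_L^1$ of all branches, with $b_Q$ an estimate of $\E\{yQ\}$.

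\medskip
The five neurons have separate roles. Neurons $1$ and $3$ supply directions, neurons $2$ and $4$ are tested against these directions, and neuron $5$ connects the layer to the output. The set $\cF^1_\ell$ depends on neurons $1$ and $2$ of the next layer, so it cannot be used to learn them; this is why we also build $\cF^3_\ell$. The noise in the answers erases all other dependence on the upper layers.

\appendix

\section{Regular Feature Maps: Proof of Lemmas \ref{lem:reg} and \ref{lem:cov}}\label{app:reg}

Let $U_t=\sum_kt^k\Pi_k$, so that $U_t\Phi(x)=\E\{\Phi(x')\,|\,x\}$ for a $t$-correlated pair. We use Gaussian hypercontractivity \cite[Chapter 11]{OD}: $\|U_t\Phi\|_q\le\|\Phi\|_2$ for $2\le q\le1+t^{-2}$. It also holds for vector-valued $\Phi$, since $|U_t\Phi|\le U_t|\Phi|$. It implies that all fixed moments of a Gaussian polynomial of fixed degree are comparable.

\begin{proof}[Proof of Lemma \ref{lem:reg}]
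Outside probability $\exp(-d^c)$, all weights are at most $d$ in absolute value, and this gives {\sf (A1)}. Let $\hat\sigma(t)=\sum_j\hat\sigma_j^2t^j$, where the $\hat\sigma_j$ are the coefficients of $\sigma$ in the orthonormal Hermite basis. Let $\kappa^{(\ell)}$ be its $\ell$-fold composition, with $\kappa^{(0)}(t)=t$. This series has nonnegative coefficients with sum $1$, and its linear coefficient is at least $\hat\sigma_1^{2\ell}>0$.

Fix $t$ and a $t$-correlated pair. Let $\Delta_\ell$ be the distance of the Gram matrix of $h_\ell(x),h_\ell(x')$ from the matrix with diagonal $1$ and off-diagonal $\kappa^{(\ell)}(t)$. Typically $\Delta_0\le d^{-1/4}$. Condition on the pair and on the layers below $\ell$, and suppose that $\Delta_{\ell-1}\le1$. Each entry of the next Gram matrix is an average of $r_\ell$ independent subexponential variables. Its mean is within $K\sqrt{\Delta_{\ell-1}}$ of the target, because $\sigma$ is Lipschitz and the matrix square root is $\frac12$-H\"older. By Bernstein's inequality, $\Delta_\ell\le K\sqrt{\Delta_{\ell-1}}+r_\ell^{-1/4}$ outside probability $K\exp(-c\sqrt{r_\ell})$.

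Hence $\max_\ell\Delta_\ell\le d^{-c}$ outside probability $\exp(-d^c)$, jointly over the pair and the weights. By Markov's inequality, {\sf (A2)} holds for this $t$ outside a set of weights of probability $\exp(-d^c)$, with a smaller $c$. Take a union bound over a grid of spacing $d^{-K}$ for $\arccos t$, and extend to all $t$ by {\sf (A1)}.
\end{proof}

By {\sf (A1)}, the norms of $h(x)$, $g_1(x)$ and $g_2(x)$ are at most $d^K|x|$. Atypical inputs therefore contribute at most $\exp(-d^c)$ to any fixed moment of these quantities. We use this without further comment.

\begin{proof}[Proof of Lemma \ref{lem:cov}]
Let $\gamma_0=d^{-c}$ be the error in {\sf (A2)}, and put $\tau=\gamma_0^{1/3}$ and $\mu=\E h=U_0h$. For $s,s'\in\{0,\tau,1\}$, the quantity $\<U_sh(x),U_{s'}h(x')\>$ is the conditional expectation, given $(x,x')$, of $\<h(X),h(X')\>$ for an $(ss't)$-correlated pair $(X,X')$. By {\sf (A2)} and Markov's inequality, it is typically within $2\gamma_0$ of $\kappa(ss't)$. Put $\tilde h=(U_\tau h-\mu)/\tau$. Then, typically and up to errors $O(\tau)$,
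\[
\<\tilde h(x),\tilde h(x')\>\approx\<\tilde h(x),h(x')\>\approx\kappa_1t,\qquad \<\tilde h(x),\mu\>\approx0,\qquad \<h(x),\mu\>\approx|\mu|^2\approx\kappa_0 .
\]
Next,
\[
\tilde h-\Pi_1h=\tau^{-1}U_{\tau^{1/4}}U_{\tau^{3/4}}(h-\mu-\Pi_1h).
\]
By hypercontractivity, this function has $L^q$ norm at most $2\sqrt\tau$ for $q=\tau^{-1/2}$. It is therefore typically $O(\sqrt\tau)$. Replacing $\tilde h$ by $\Pi_1h$ and projecting away from $\bar\mu$ gives \eqref{eq:cov} with error $O(\sqrt\tau)$. We take $\gamma=\tau^{1/3}$.

For independent $x,x'$, we have $|{\rm Cov}(v)|^2=\alpha^{-4}\,\E\<g_1(x),g_1(x')\>^2\le\gamma^2$. By Wick's formula, $|\E_uv^{\otimes2p}|\le(2p-1)!!\,\gamma^p\le(p\gamma)^p$. Regard $T$ as a matrix with $d^p$ rows. The left side of \eqref{eq:contract} equals $\<\E_uv^{\otimes2p},TT^{\sf T}\>$, and $|TT^{\sf T}|\le|T|^2$.
\end{proof}

\section{Finding a Neuron: Proof of Theorems \ref{th:list} and \ref{th:dir}}\label{app:tensor}

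We use the following bound \cite[Theorem 4.1.1]{Tropp}. If $X$ is a $d_1\times d_2$ matrix that is linear in a standard Gaussian vector, and both $\E XX^{\sf T}$ and $\E X^{\sf T}X$ have operator norm at most $\nu$, then $\E\|X\|_{\rm op}\le\sqrt{2\nu\log(d_1+d_2)}$.

\begin{proof}[Proof of Theorem \ref{th:list}]
Rescale so that $S=1$. Group the indices into blocks of sizes $p+1$, $p$ and $k-2p-1\ge p$, and regard $T$ as a trilinear form. For a unit vector $e$, put
\[
w_1=n^{\otimes p}\otimes e,\qquad w_2=n^{\otimes p},\qquad w_3=n^{\otimes(k-2p-1)}.
\]
Contracting $T$ with any one of these leaves a matrix of Frobenius norm at most $1$.

For $i=1,2$, flatten $T$ into a matrix whose rows are indexed by block $i$. Let $R_i$ be the projection that removes the left singular vectors with singular value above $1/\eta$. Then $|w_i-R_iw_i|\le\eta$. Consequently the matrix $N=R_1T(\cdot,\cdot,w_3)R_2$ satisfies, for all $e$,
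\begin{equation}\label{eq:N}
|N|\le1,\qquad \big|\<w_1,Nw_2\>-\<T[n^{\otimes(k-1)}],e\>\big|\le2\eta .
\end{equation}

In one trial, the algorithm draws a standard Gaussian vector $\omega$ on the third block and forms $X(\omega)=R_1T(\cdot,\cdot,\omega)R_2$. Write $X(\omega)=\<\omega,w_3\>N+X(\omega_\perp)$, where $\omega_\perp$ is the component orthogonal to $w_3$. By the choice of $R_1$ and $R_2$, the bound above applies with $\nu=\eta^{-2}$. Thus, with probability at least $1/2$,
\[
\|X(\omega_\perp)\|_{\rm op}\le D:=2\eta^{-1}\sqrt{2\log(2d^{p+1})}.
\]
Put $t=D/\eta$. Independently, $\<\omega,w_3\>\in[t,t+1]$ with probability at least $\varphi(t+1)\ge d^{-K}$. When both events occur, $\|X(\omega)/t-N\|_{\rm op}\le2\eta$.

Let $\tilde N$ be obtained from $X(\omega)/t$ by deleting the singular values that are at most $3\eta$. On the two events, $\|\tilde N-N\|_{\rm op}\le5\eta$. Also $|\tilde N|\le3$, since each remaining singular value is at most three times the corresponding one of $N$. The algorithm discards the trial if $|\tilde N|>3$.

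Reshape $\tilde N$ into a $d\times d^{2p}$ matrix $Y$, whose rows correspond to the index carrying $e$. By \eqref{eq:N}, $Yn^{\otimes2p}$ is within $7\eta$ of $T[n^{\otimes(k-1)}]$. It is also within $\eta$ of the ball of radius $3$ in the span of the left singular vectors of $Y$ with singular value at least $\eta$. This span has dimension at most $9/\eta^2$. The algorithm adds an $\eta$-net of the ball to its list. Polynomially many trials reduce the failure probability to $e^{-d}$.
\end{proof}

The proof of Theorem \ref{th:dir} needs two lemmas. The first says that, as functions of $x$, the variables $\xi=\<v,x\>$ and $\zeta$ behave like independent Gaussians $G_1\sim\normal(0,1)$ and $G_2\sim\normal(0,\kappa_*)$. Let $H_{i,j}$ be the product of the monic Hermite polynomials of degrees $i$ and $j$ for these two variances. For variance zero these polynomials are the monomials.

\begin{lemma}\label{lem:clt}
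Fix $C$ and $i,j,k$ with $k<i+2j$. With probability at least $1-d^{-C}$ over $u$, we have $\|\Pi_kH_{i,j}(\xi,\zeta)\|_2\le\gamma^{1/8}$.
\end{lemma}

\begin{proof}
For fixed $x$, let $W(x)$ be the Wick product, with respect to $u$, of $i$ copies of $\xi$ and $j$ copies of $\<u,g_2(x)\>$. It is a fixed polynomial in these two variables and their covariances, and it reduces to $H_{i,j}$ when the covariance matrix is ${\rm diag}(1,\kappa_*)$. Moreover,
\[
\zeta-\<u,g_2\>=\<u,\bar\mu\>\big(\<\bar\mu,h\>-\sqrt{\kappa_0}\big).
\]
So \eqref{eq:cov} with $t=1$ gives $\E_u\|W-H_{i,j}(\xi,\zeta)\|_2^2\le K\gamma^2$.

Now take a $t$-correlated pair with $t=\sqrt\gamma$. By \eqref{eq:cov}, typically $|\<g_s(x),g_{s'}(x')\>|\le2t^{(s+s')/2}$ for $s,s'\in\{1,2\}$. The covariance $\E_u\{W(x)W(x')\}$ is a sum over matchings between the factors at $x$ and those at $x'$. Each matching typically contributes at most $Kt^{i+2j}$. Therefore
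\[
\sum_{k'\ge0}t^{k'}\,\E_u\|\Pi_{k'}W\|_2^2\le Kt^{i+2j}.
\]
It follows that $\|\Pi_kH_{i,j}(\xi,\zeta)\|_2^2$ has mean at most $K\sqrt\gamma$. It is a nonnegative polynomial in $u$ of fixed degree, so Markov's inequality applied to a high moment proves the claim.
\end{proof}

Expanding a fixed polynomial $P$ in the basis $H_{i,j}$ and taking $k=0,1$, we obtain, with probability at least $1-d^{-C}$,
\begin{equation}\label{eq:clt}
\E P(\xi,\zeta)=\E P(G_1,G_2)+O(\gamma^{1/8}),\qquad {\rm dist}\big(\E\{P(\xi,\zeta)\,x\},\,\R v\big)=O(\gamma^{1/8}).
\end{equation}
In particular $|v|^2=\E\xi^2=1+O(\gamma^{1/8})$.

The second lemma allows us to truncate Hermite expansions with an arbitrarily small inverse-polynomial error. Put $\rho=\sqrt{1-\kappa_0}$.

\begin{lemma}\label{lem:trunc}
Let $Z=(z-b)/\rho$, where $\<u,\bar\mu\>$ is conditioned on a value of size at most $\log d$. Alternatively, if $\kappa_0=0$ and $\kappa_*>0$, let $Z=(\xi,\zeta/\sqrt{\kappa_*})$. Fix $J$. Let $\chi$ be orthogonal, under the standard Gaussian measure, to all polynomials of degree at most $2J$, with $|\chi(t)|\le d(1+|t|)^K$. Then, for every $\Phi$ that does not depend on $u$,
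\[
\E_u\big(\E\{\chi(Z)\Phi\}\big)^2\le Kd^2(\gamma\log d)^J\|\Phi\|_2^2 .
\]
\end{lemma}

\begin{proof}
The left side is at most $\|\Phi\|_2^2$ times the $L^2$ norm of the kernel $\E_u\{\chi(Z(x))\chi(Z(x'))\}$ over independent $x,x'$. By \eqref{eq:cov}, typically $(Z(x),Z(x'))$ is a Gaussian vector whose mean and covariance are within $K\gamma\log d$ of the standard ones. Expand its density to order $J$ in these parameters. The Taylor polynomial is the standard density times a polynomial of degree at most $2J$, so it integrates to zero against $\chi\otimes\chi$. The remainder at a point $t$ is at most $K(\gamma\log d)^{J+1}e^{-|t|^2/4}$. Atypical pairs contribute at most $\exp(-d^c)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dir}]
Put $n=v/|v|$ and $Z=(z-b)/\rho$. We work on a constant number of events, each of which fails with probability $O(d^{-C-1})$.

\smallskip\noindent{\bf First step: the size of the signal.}
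We may assume $\<u,\bar\mu\>^2\le2(C+1)\log d$. Then $\varphi(b/\rho)\ge d^{-C'}$ for a constant $C'$ that does not depend on the parameters $p,k,J$ chosen below. Expand
\begin{equation}\label{eq:expand}
\sigma(z)=\sum_{j=0}^{2J}\sigma_j\He_j(Z)+\chi(Z),\qquad
\sigma_j=\frac{\sqrt2\,\rho}{j!}\,\He_{j-2}(-b/\rho)\,\varphi(b/\rho)\quad(j\ge2).
\end{equation}
The formula for $\sigma_j$ follows from two Gaussian integrations by parts. Let $k_0=3p+1$. Consecutive Hermite polynomials have no common zero. Hence, for some $k\in\{k_0,k_0+1\}$, the number $\Lambda=\varphi(b/\rho)(1+|b|)^{k-2}\ge d^{-C'}$ satisfies
\begin{equation}\label{eq:sizes}
|\sigma_k|\ge\Lambda/K,\qquad |\sigma_j|\le K\Lambda\ \ (2\le j\le k),\qquad |\sigma_j|\le(\log d)^K\Lambda\ \ (k<j\le2J).
\end{equation}
The estimates below are applied to both values of $k$.

\smallskip\noindent{\bf Second step: the negligible terms.}
Apply \eqref{eq:contract} and Markov's inequality to $T_k(\Phi)$, where $\Phi$ is $B$ or a coordinate of $h$. Outside probability $Km\gamma^{p/2}$, all these functions satisfy $|T_k(\Phi)[v^{\otimes p}]|\le\gamma^{p/4}\|\Phi\|_2$. Up to an additive constant, $B+a\sigma_1Z$ is a combination of them with polynomially bounded coefficients. So we can fix $p\ge2$ large enough that
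\[
\big|T_k(B+a\sigma_0+a\sigma_1Z)[n^{\otimes p}]\big|\le|a|\Lambda/d .
\]
Next, apply Lemma \ref{lem:trunc} to each of the $d^k$ entries of $T_k(\chi(Z))$. We can fix $J\ge k_0$ large enough that $|T_k(\chi(Z))|\le\Lambda/d$.

\smallskip\noindent{\bf Third step: the main terms.}
Let $2\le j\le2J$. By \eqref{eq:clt}, $|T_k(\He_j(Z))|\le\sqrt{k!}\,\|\He_j(Z)\|_2\le K$. The polynomial $\He_j(Z)$ is a combination of the $H_{i,j-i}(\xi,\zeta)$. So, for $j>k$, Lemma \ref{lem:clt} improves this bound to $K\gamma^{1/8}$. Furthermore,
\[
T_k(\He_j(Z))[n^{\otimes(k-1)}]=\E\Big\{\He_j(Z)\Big(\He_{k-1}(\<n,x\>)\,x-(k-1)\He_{k-2}(\<n,x\>)\,n\Big)\Big\}.
\]
Since $\<n,x\>=\xi/|v|$, \eqref{eq:clt} shows that this vector is within $O(\gamma^{1/8})$ of a multiple of $n$. Its inner product with $n$ is
\[
\E\{\He_j(Z)\He_k(\<n,x\>)\}=k!\,(\alpha/\rho)^k\,{\bf 1}_{j=k}+O(\gamma^{1/8}).
\]

Combining the three steps, the tensor $T=T_k(g)$ satisfies
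\begin{equation}\label{eq:signal}
|T[n^{\otimes p}]|\le K|a|\Lambda,\qquad \big|T[n^{\otimes(k-1)}]-\lambda n\big|\le d^{-c}|a|\Lambda,\qquad |\lambda|\ge|a|\Lambda/K,
\end{equation}
with $\lambda=a\sigma_kk!(\alpha/\rho)^k$. Since $|a|\Lambda\ge d^{-C-C'}$, the same bounds hold for the symmetrized input tensor if the entrywise errors are at most $d^{-K}$.

The algorithm applies Theorem \ref{th:list}, with a small constant $\eta$, to both tensors and to all powers of two $S\in[d^{-K},d^K]$. It normalizes the nonzero outputs and includes both signs. By \eqref{eq:signal}, one of the resulting vectors is within $\delta/2$ of $n$, and hence within $\delta$ of $v$.
\end{proof}

\section{Removing the Nonlinearity: Proof of Theorem \ref{th:filter}}\label{app:filter}

Put $q=3+12/\alpha^2$ and $\bar q=1+\alpha^2/4$, so that $1/\bar q+3/q=1$. Choose $\delta$ with $8\delta\sqrt A\le e^{-4}$ and $q\delta^2\le\alpha^2/8$. All suprema below are over unit vectors $n$ with $|n-v|\le\delta$.

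The $\lambda_j$ are Lagrange weights: $\sum_j\lambda_jP(\pm t_j)=P(0)$ for every polynomial $P$ of degree at most $M$. They satisfy
\begin{equation}\label{eq:lagrange}
\sum_j|\lambda_j|\le\sum_j\frac{(2M)^M}{j!\,(M-j)!}=\frac{(4M)^M}{M!}\le(4e)^M\le e^{3M}.
\end{equation}
Since $\|e^{tG-t^2/2}\|_{q'}=e^{(q'-1)t^2/2}$ and $t_j^2\le4AM$, the bound on $\|\psi(G)\|_{q'}$ follows. Define
\[
E^\pm_n(\Phi)=\sum_j\lambda_j\,\E\Phi(x\pm t_jn).
\]
By \eqref{eq:shift},
\begin{equation}\label{eq:twosides}
\E\{\Phi(x)\psi(\<n,x\>)\}=\frac{E_n^+(\Phi)-E_n^-(\Phi)}{\sqrt2}.
\end{equation}

\noindent{\bf First step: extrapolation.} We claim that, if $\Phi$ does not depend on $u$, then
\begin{equation}\label{eq:extrap}
\Big(\E_u\sup_n\big|E_n^\pm(\Phi)-\E\Phi\big|^2\Big)^{1/2}\le e^{-M}\|\Phi\|_2 .
\end{equation}
Assume $\|\Phi\|_2=1$, and put $\tilde T_k=T_k(\Phi)/\sqrt{k!}$, so that $|\tilde T_k|\le1$. By \eqref{eq:shift},
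\[
\E\Phi(x+tn)=\sum_k\frac{t^k}{\sqrt{k!}}\,\tilde T_k[n^{\otimes k}],\qquad
\frac{|t|^k}{\sqrt{k!}}\le\Big(4\sqrt{AM/k}\Big)^k\quad\text{for }|t|\le2\sqrt{AM}.
\]
The terms with $k\le M$ contribute exactly $\E\Phi$ to $E_n^\pm(\Phi)$. For the others, write $n=v+(n-v)$ to get
\[
\sup_n\big|\tilde T_k[n^{\otimes k}]\big|\le\sum_{p=0}^k\binom kp\delta^{k-p}\big|\tilde T_k[v^{\otimes p}]\big|.
\]
By \eqref{eq:contract}, the $L^2(u)$ norm of the right side is at most $(\delta+\sqrt{k\gamma})^k$. This is at most $(2\delta)^k$ for $k\le\delta^2/\gamma$. For larger $k$, we use instead $|\tilde T_k[n^{\otimes k}]|\le1$ and $\sqrt{M/k}\le2\delta$, which holds if $M\le\gamma^{-1/2}$. In both cases, the term of index $k>M$ has $L^2(u)$ norm at most $(8\delta\sqrt A)^k\le e^{-4k}$. Summing over $k>M$ and using \eqref{eq:lagrange} proves \eqref{eq:extrap}.

\smallskip\noindent{\bf Second step: the shift decides the sign of $z$.} We claim that, for $\sqrt{AM}\le t\le2\sqrt{AM}$,
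\begin{equation}\label{eq:gate}
\E_u\sup_n\E\Big\{|zQ|\,{\bf 1}_{z\le0}\,e^{t\<n,x\>-t^2/2}\Big\}\le Ke^{-4M}\|Q\|_q .
\end{equation}
Let $X=\<v,x\>-\alpha z=\<u,\,g_1(x)/\alpha-\alpha h(x)\>$. For fixed $x$, this is a centered Gaussian variable. By \eqref{eq:cov}, its variance is at most $1-\alpha^2+K\gamma$ for $x$ in a typical set $\Omega$, which does not depend on $u$. We have the pointwise bound
\[
{\bf 1}_{z\le0}\,e^{t\<n,x\>}\le e^{tX}e^{t\<n-v,x\>}.
\]
Apply H\"older's inequality in $x$, with exponent $q$ for each of $z$, $Q$ and $e^{t\<n-v,x\>}$, and exponent $\bar q$ for ${\bf 1}_\Omega e^{tX}$. The third factor is at most $e^{q\delta^2t^2/2}$, uniformly in $n$. Then apply H\"older's inequality in $u$. The contribution of $\Omega$ is at most
\[
K\|Q\|_q\exp\Big\{\frac{t^2}{2}\Big(-1+q\delta^2+\bar q\,(1-\alpha^2+K\gamma)\Big)\Big\}
\le K\|Q\|_q\,e^{-\alpha^2t^2/4}\le K\|Q\|_q\,e^{-4M},
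\]
where we used $\bar q(1-\alpha^2)\le1-3\alpha^2/4$. By H\"older's inequality with four equal exponents, the complement of $\Omega$ contributes at most $K\|Q\|_4\,e^{3t^2/2}\,{\mathbb P}(x\notin\Omega)^{1/4}$. This is also at most $K\|Q\|_qe^{-4M}$ when $M\le d^c$ with $c$ small. This proves \eqref{eq:gate}. Replacing $(u,n)$ by $(-u,-n)$ gives the same bound with ${\bf 1}_{z\ge0}$ and $-t$.

\smallskip\noindent{\bf Third step: conclusion.}
We have $\sigma(z)=\sqrt2z+\sqrt2|z|{\bf 1}_{z\le0}=\sqrt2|z|{\bf 1}_{z\ge0}$. Hence \eqref{eq:lagrange} and \eqref{eq:gate} give
\[
E_n^+(\sigma(z)Q)\approx\sqrt2\,E_n^+(zQ),\qquad E_n^-(\sigma(z)Q)\approx0,
\]
where the suprema of the errors have mean at most $Ke^{-M}\|Q\|_q$.

The function $zQ$ depends on $u$, but only linearly: $zQ=\sum_iu(i)\,h(i)Q$, where $u(i)$ and $h(i)$ denote coordinates. Applying \eqref{eq:extrap} to each $h(i)Q$ and using the Cauchy--Schwarz inequality,
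\[
\E_u\sup_n\big|E_n^+(zQ)-\E\{zQ\}\big|\le e^{-M}\sum_i\|h(i)Q\|_2\le K\sqrt m\,e^{-M}\|Q\|_4 .
\]
Finally, \eqref{eq:extrap} gives $\E_u\sup_n|E_n^+(BQ)-E_n^-(BQ)|\le2e^{-M}\|B\|_4\|Q\|_4$. Substituting $\Phi=gQ$ in \eqref{eq:twosides} yields \eqref{eq:filter}. \qed

\section{Learning the Network: Proof of Theorem \ref{th:main}}\label{app:main}

With probability $1-O(1/d)$, all the maps $h_\ell$ are regular and all weights have absolute value in $[d^{-2\Gamma-1},d]$. We bound failure probabilities on this event. For each neuron $(\ell,i)$, with direction $v_{\ell,i}$, and each $s\le5$, we have
\begin{equation}\label{eq:split}
z_{\ell+1,s}=B+a\,\sigma(z_{\ell,i}),\qquad a=u_{\ell+1,s}(i)/\sqrt{r_\ell},
\end{equation}
where $B$ and $a$ do not depend on $u_{\ell,i}$. We apply Theorems \ref{th:dir} and \ref{th:filter} to \eqref{eq:split} after conditioning on all the other weights. Their hypotheses concern only these other weights. We take the smallest $\delta$ and the largest $q$ that Theorem \ref{th:filter} provides for the $L$ layers, and a large constant $C$ in Theorem \ref{th:dir}.

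The parameters are chosen in the following order. We take $R=d^K$ and pad all lists to fixed polynomial lengths. A branch then makes $N\le d^K$ queries. By the constraint in {\sf Fit}, every fixed moment of every function in every set $\cF^s_\ell$ is at most $d^K$. Next, we take $\eta=\eps^2d^{-K}$, and integers $M_\ell=O(\log(d/\eps))$ with
\begin{equation}\label{eq:M}
M_\ell\ge K\big(\log(d/\eta)+M_1+\dots+M_{\ell-1}\big).
\end{equation}
The lower bound on $\eps$ ensures that Theorem \ref{th:filter} applies. The grid spacing and the sample sizes are chosen last.

\smallskip\noindent{\bf First step: an ideal run.}
Consider the two passes when each query $Q$ to $(\ell,s)$ is answered by the exact value $\E\{z_{\ell,s}Q\}$ plus uniform noise in $[-\eta,\eta]$. No guesses are needed for this run. We count the noise among the coins. Induction on $\ell$ shows that:
\begin{itemize}
\item[\sf (D1)] $\cV_\ell^s$ is a function of the coins, the layers $1,\dots,\ell$, and $u_{\ell+1,s}$;
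\item[\sf (D2)] $\cF_\ell^s$ is a function of the coins, the layers $1,\dots,\ell$, and $u_{\ell+1,s},u_{\ell+1,s+1}$.
\end{itemize}
These statements cover all elements of the lists, including those that correspond to no neuron. By Theorem \ref{th:dir} and a union bound, with probability $1-O(1/d)$, each $\cV_\ell^s$ contains a vector within $\delta$ of each $v_{\ell,i}$.

We claim that, with probability $1-O(1/d)$, for all $\ell\le L$, $i\le r_\ell$ and $s\in\{1,3\}$,
\begin{equation}\label{eq:inv}
\|\theta Q-\sigma(z_{\ell,i})\|_2\le\eps_\ell\quad\text{for some }Q\in\cF_\ell^s\text{ and }0<\theta\le d^{3\Gamma+1},
\end{equation}
where $\eps_0=0$ and $\eps_\ell=d^K(\eps_{\ell-1}+\sqrt\eta)$.

To see this, take $n\in\cV_\ell^s$ within $\delta$ of $v_{\ell,i}$, and take $s'\in\{1,3\}$ with $i\notin\{s',s'+1\}$. By {\sf (D2)}, no function in $\cF_{\ell-1}^{s'}$ depends on $u_{\ell,i}$. The vector $n$ does, but the supremum in \eqref{eq:filter} allows this. Theorem \ref{th:filter}, \eqref{eq:M}, Markov's inequality and a union bound give
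\[
\big|b_Q-a\,\E\{z_{\ell,i}Q\}\big|\le2\eta\quad\text{for all }Q\in\cF_{\ell-1}^{s'},\qquad a=u_{\ell+1,s+1}(i)/\sqrt{r_\ell}.
\]
By \eqref{eq:inv} for the previous layer, $az_{\ell,i}$ is within $d^K\eps_{\ell-1}$ of a combination allowed in {\sf Fit}. For $\ell=1$ it is such a combination. By \eqref{eq:fit}, $\|\hat g-az_{\ell,i}\|_2\le d^K(\eps_{\ell-1}+\sqrt\eta)$. Since $\sigma$ is Lipschitz and positively homogeneous, \eqref{eq:inv} holds with $Q=\sigma({\rm sign}(a)\hat g)$ and $\theta=1/|a|$.

\smallskip\noindent{\bf Second step: the correct guesses answer the ideal queries.}
Define the path weights
\[
\pi_{L+1,s}=1,\qquad \pi_{\ell,s}=\pi_{\ell+1,5}\,u_{\ell+1,5}(s)/\sqrt{r_\ell}.
\]
They satisfy $d^{-K}\le|\pi_{\ell,s}|\le d^K$. Call the guesses \emph{correct} if $n_{\ell,s}$ is the first element of $\cV_\ell^1$ closest to $v_{\ell,s}$, and $\theta_{\ell,s}$ is the grid point closest to $1/\pi_{\ell,s}$. Define $\Psi_{\ell,s}$ by \eqref{eq:Psi}, using the correct guesses for the ideal run.

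Let $Q$ be a query that the ideal run sends to $(\ell,s)$, with $\ell\le L$. It is either a fixed polynomial or, for $s\in\{2,4\}$, a function built from $\cV_{\ell-1}^{s-1}$ and some $\cF_{\ell-2}^{s'}$. By {\sf (D1)} and {\sf (D2)}, it depends neither on $u_{\ell,s}$ nor on any layer above $\ell$. Put $s_\ell=s$, put $s_j=5$ for $j>\ell$, and define
\[
Q_\ell=Q,\qquad Q_{j+1}=\psi_j(\<n_{j,s_j},x\>)\,Q_j .
\]
By {\sf (D1)}, the only vector above layer $j$ on which $n_{j,s_j}$ depends is $u_{j+1,1}$. Hence $Q_j$ does not depend on $u_{j,s_j}$, for $\ell\le j\le L$. Also, by H\"older's inequality, $\|Q_j\|_q\le d^K\exp\{K(M_1+\dots+M_{j-1})\}$. Now $Q_{L+1}=\Psi_{\ell,s}Q$, and
\[
\E\{f\Psi_{\ell,s}Q\}-\pi_{\ell,s}\E\{z_{\ell,s}Q\}
=\sum_{j=\ell}^L\pi_{j+1,5}\Big(\E\{z_{j+1,5}Q_{j+1}\}-\frac{u_{j+1,5}(s_j)}{\sqrt{r_j}}\,\E\{z_{j,s_j}Q_j\}\Big).
\]
Theorem \ref{th:filter} bounds each bracket. By \eqref{eq:M}, the whole sum is at most $\eta d^{-K}$, for any prescribed $K$ and for all $N$ queries at once, with probability $1-O(1/d)$.

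All the variables $y\Psi_{\ell,s}Q$ have second moment at most $(d/\eps)^K$. So we can choose the grid and the sample sizes, both of size $(d/\eps)^K$, such that the following holds with probability $1-O(1/d)$. For every ideal query, including those sent to the output, the empirical average of $\theta_{\ell,s}y\Psi_{\ell,s}Q$ is within $\eta/(Nd)$ of $\E\{z_{\ell,s}Q\}$.

\smallskip\noindent{\bf Third step: coupling.}
Follow the branch of the real algorithm that makes the correct guesses for its own lists. We couple it with the ideal run, one query at a time, using the same coins for Theorem \ref{th:dir} and for {\sf Fit}. As long as all answers have agreed, the two runs have the same lists and the same next query. Two uniform distributions on intervals of length $2\eta$, with centers within $\eta/(Nd)$, can be coupled to agree outside probability $1/(Nd)$. Hence the two runs produce identical lists with probability $1-O(1/d)$. In that case, this branch of the real algorithm satisfies \eqref{eq:inv}.

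For $\eta=\eps^2d^{-K}$ with $K$ large, \eqref{eq:inv} is the second conclusion of the theorem. It also shows that $f$ is within $d^K\eps_L$ of a combination allowed in the final call to {\sf Fit}. The first conclusion then follows from \eqref{eq:fit}. Each function in $\cF_\ell^s$ is a ReLU of a linear combination of functions of the previous level, so $\hat f$ is a network with $L$ hidden layers. There are $(d/\eps)^K$ branches, each of cost $(d/\eps)^K$. \qed

\section{Odd Activations: Proof of Theorem \ref{th:odd}}\label{app:odd}

Let $h$ be one of the maps $h_\ell$, assumed regular. It is odd, so $\kappa_0=0$, $b=0$ and $\rho=1$. We have $\kappa_*>0$, except for $h_0$, where $\zeta=0$. We replace Theorem \ref{th:dir} by a stronger statement, and Theorem \ref{th:filter} by a weaker one.

\begin{lemma}\label{lem:dirodd}
For such $\sigma$ and $h$, Theorem \ref{th:dir} holds with $\delta=d^{-c}$ for some $c>0$.
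\end{lemma}

\begin{proof}
Since $\sigma$ is not a polynomial, for every $p$ there is $k\ge3p+1$ with $\sigma_k\ne0$. We take $k_0=k$. Then \eqref{eq:sizes} holds with $\Lambda=1$, and the rest of the proof of Theorem \ref{th:dir} is unchanged. We obtain \eqref{eq:signal}, and a list containing a vector within any prescribed constant distance of $n=v/|v|$.

We claim that, in addition,
\begin{equation}\label{eq:matrix}
\big|T[n^{\otimes(k-2)}]-\lambda nn^{\sf T}\big|\le d^{-c}|a| .
\end{equation}
By \eqref{eq:signal}, it suffices to bound the block of $T_k(\He_j(z))[n^{\otimes(k-2)}]$ on $n^\perp\times n^\perp$, for $j\le2J$. It equals the same block of $T_2(\He_j(z)\He_{k-2}(\<n,x\>))$. Expand this product in the polynomials $H_{i,i'}(\xi,\zeta)$; the coefficients are bounded. The terms with $i+2i'>2$ contribute $O(\gamma^{1/8})$ by Lemma \ref{lem:clt}. The terms with $i'=0$ depend only on $\<n,x\>$, so their block vanishes. The only remaining term is $\zeta$, which is odd in $x$, so $T_2(\zeta)=0$. This proves \eqref{eq:matrix}.

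We now refine each vector in the list, after rescaling $T$ by the value of $S$ that produced it. For the relevant value, $S$ is comparable to $|a|$. Suppose that $\hat n=n+\Delta$ is a unit vector with $|\Delta|\le\delta$. Flatten $T$ into a matrix with $d^{p+1}$ rows, and let the projection $R$ remove the left singular vectors with singular value above $\delta^{-2}$. Compute
\[
w=R\,\hat n^{\otimes(p+1)},\qquad n'=T\big[w\otimes w\otimes\hat n^{\otimes(k-2p-3)}\big].
\]
Let $w_0$ be the sum of the terms of $(n+\Delta)^{\otimes(p+1)}$ with at most one factor $\Delta$. Then $|\hat n^{\otimes(p+1)}-w_0|\le K\delta^2$, and $|T[w_0]|\le K$ by \eqref{eq:signal}. The definition of $R$ now gives $|w-w_0|\le K\delta^2$ and $|T[w]|\le K$. So replacing both copies of $w$ by $w_0$ changes $n'$ by at most $K\delta^2$.

After this replacement, expand in powers of $\Delta$. Every term has at least $p$ factors $n$, so the terms with two or more factors $\Delta$ are $O(\delta^2)$. The other terms are controlled by \eqref{eq:matrix}. Hence
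\[
n'=\big(\lambda/S+O(\delta)\big)\,n+O(\delta^2+d^{-c}).
\]
Normalize $n'$ and choose its sign to agree with $\hat n$. For small $\delta$, the new error is at most $K(\delta^2+d^{-c})$. Starting from a small constant, $O(\log d)$ iterations give error $O(d^{-c})$. Finally, $|n-v|=O(\gamma^{1/8})$.
\end{proof}

\begin{lemma}\label{lem:filterodd}
Fix $c_0>0$ and $C$. There is $\psi\in C_c^\infty(\R)$, independent of $d$, for which \eqref{eq:filter} holds with $\delta=d^{-c_0}$, with $q=8$, and with $d^{-C}$ in place of $d^Ke^{-M}$.
\end{lemma}

\begin{proof}
Fix integers $J_0$ and $J$. We first construct $\psi$ such that, for $0\le j\le J_0$ and all polynomials $P=P(G_1,G_2)$ of degree at most $2J$,
\begin{equation}\label{eq:moments}
\E\{\psi^{(j)}(G_1)P\}=0,\qquad
\E\{\sigma(\alpha G_1+G_2)\,\psi^{(j)}(G_1)P\}={\bf 1}_{j=0}\,\E\{(\alpha G_1+G_2)P\}.
\end{equation}
For a Lipschitz function $F$, put $\tilde F(t)=\E F(\alpha t+G_2)$. Integration by parts, first in $G_2$ and then in $G_1$, gives
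\[
\E\{F(\alpha G_1+G_2)\,\psi^{(j)}(G_1)P\}=\<D_{j,P}\tilde F,\psi\varphi\>.
\]
Here $D_{j,P}$ is a differential operator with polynomial coefficients, which depends on neither $F$ nor $\psi$, and the pairing is in the sense of distributions. For $F(t)=t$, the formula also holds with $\psi\equiv1$. It shows that the last expression in \eqref{eq:moments} equals $\<D_{j,P}(\alpha t),\varphi\>$. The first condition in \eqref{eq:moments} asks $\psi\varphi$ to annihilate finitely many polynomials. So it suffices to have
\[
\<D\tilde\sigma+P_0,\psi\varphi\>=\<D(\alpha t),\varphi\>
\]
for all operators $D$ and polynomials $P_0$ in given finite-dimensional spaces.

Every linear functional on a finite-dimensional space of distributions is the pairing with a test function. It remains to check that the right side is well defined, which holds if $D\tilde\sigma+P_0=0$ forces $D=0$. Let $\mathcal G$ be convolution with the law of $G_2$. It commutes with differentiation, and $t\,\mathcal GF=\mathcal G(tF-\kappa_*F')$. The substitution $t\mapsto t-\kappa_*\partial_t$ is an automorphism of the algebra of differential operators with polynomial coefficients. So, after rescaling $t$, a relation with $D\neq0$ says that $\mathcal G(D'\sigma)$ is a polynomial for some $D'\ne0$. The operator $\mathcal G$ is injective on tempered distributions and bijective on polynomials. Hence $D'\sigma$ is a polynomial. Differentiating enough times contradicts non-holonomicity.

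Now let $n=v+\Delta$ with $|\Delta|\le d^{-c_0}$. Taylor's formula gives
\[
\psi(\<n,x\>)=\sum_{j\le J_0}\frac{\psi^{(j)}(\xi)}{j!}\,\<\Delta^{\otimes j},x^{\otimes j}\>+O\big(|\<\Delta,x\>|^{J_0+1}\big).
\]
The remainder contributes at most $Kd^{-c_0J_0}(\|B\|_8+|a|)\|Q\|_8$ to \eqref{eq:filter}. We fix $J_0>(C+1)/c_0$. The rest of the error is at most
\[
\sum_{j\le J_0}\Big|\E\big\{\psi^{(j)}(\xi)\,BQ\,x^{\otimes j}\big\}\Big|
+|a|\sum_{j\le J_0}\Big|\E\big\{\big(\sigma(z)\psi^{(j)}(\xi)-{\bf 1}_{j=0}\,z\big)\,Q\,x^{\otimes j}\big\}\Big|,
\]
which does not involve $\Delta$. By \eqref{eq:moments}, Lemma \ref{lem:trunc} applies to each of the $O(d^{J_0})$ entries of these tensors. Taking $J$ large completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:odd}]
Run the algorithm of Section \ref{sec:alg} with Lemmas \ref{lem:dirodd} and \ref{lem:filterodd} in place of Theorems \ref{th:dir} and \ref{th:filter}. Since $\sigma$ is not homogeneous, the upward pass now adds $\sigma(\theta\hat g)$ for all $\theta$ in a grid of $[-d^{3\Gamma+1},d^{3\Gamma+1}]$ with spacing $\eta$. The grid point closest to $1/a$ gives \eqref{eq:inv} with no rescaling.

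As $\eta=\eps^2d^{-K}$ is inverse polynomial in $d$, the number $N$ of queries remains polynomial. The functions $\psi_\ell$ are bounded, so \eqref{eq:M} is replaced by a sufficiently large choice of $C$ in Lemma \ref{lem:filterodd}, made after $\eta$ and $N$. Statements {\sf (D1)} and {\sf (D2)}, the telescoping identity and the coupling of Appendix \ref{app:main} do not depend on the activation, and they complete the proof.
\end{proof}

\end{document}
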